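# Learning Pure Quantum States under an Unknown Hamiltonian (Almost) Without Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend low-regret tomography, developed for a fixed pure qudit state in [arXiv:2605.09019], to states that evolve under an arbitrary unknown Hamiltonian. In round $t$ the learner receives one copy of $\rho_t=e^{-iHt}|\psi\rangle\langle\psi|e^{iHt}$ and tests it with a rank-one projector. We determine the optimal regret of every instance, in every dimension and at every horizon, up to an absolute constant. It is
$$d^2\log\det\Big(\mathbb I+d^{-2}\sum_{t\le T}\rho_t\Big).$$
One protocol, which knows only $d$, attains this value. No protocol improves on its order, even if it is told the whole trajectory up to a change of basis. In particular, the minimax regret with $r$ populated energy levels is $\Theta(rd^2\log(1+T/(rd^2)))$. This is always $\mathcal O(d^3\log T)$, which is below the $\mathcal O(d^3\log^2T)$ previously known for a state that does not move. No bound on the speed of the evolution and no spectral gap is needed.

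## 1. Introduction

In tomography one normally assumes that the source prepares the same state every time. The pure-state multi-armed quantum bandit (PSMAQB) [1, 2] keeps this assumption and charges the learner for its measurements. The learner picks a rank-one projector $A_t$, measures $\{A_t,\mathbb I-A_t\}$ on the current copy $\rho_t$, and accumulates
$$\operatorname{Regret}(T):=\sum_{t=1}^T\big(1-\operatorname{Tr}(\rho_tA_t)\big).$$
Twice this quantity bounds the expected total disturbance of the copies.

For a fixed qubit state, Lumbreras, Terekhov and Tomamichel [2] obtained regret $\mathcal O(\log^2T)$. They also proved a lower bound $\Omega(d\log(T/d))$ in dimension $d$. Lumbreras and Tomamichel [3] then treated a fixed qudit state, with regret $\mathcal O(d^3\log^2T)$ and online infidelity $\mathcal O(d^3\log(T)/t)$. They left the optimal dependence on $d$ open.

A state of a closed system stays fixed only if it is an energy eigenstate. We therefore allow
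$$\rho_t=e^{-iHt}|\psi\rangle\langle\psi|e^{iHt},\tag{1}$$
where both $H$ and $\psi$ are unknown. Consecutive copies may now be orthogonal, so freezing an estimate for an epoch, as in [3], can incur linear regret. We show that the optimal regret is governed by
$$\Lambda_T:=\log\det\big(\mathbb I+G_T/d^2\big),\qquad G_T:=\sum_{t=1}^T\rho_t.\tag{2}$$

**Main result (informal theorem).** There is a protocol, depending only on $d\ge2$, such that for all $H$, $\psi$ and $T$,
$$\mathbb E[\operatorname{Regret}(T)]=\Theta(d^2\Lambda_T)$$
with absolute constants. Every protocol has expected regret $\Omega(d^2\Lambda_T)$ on a uniformly random rotation of the same instance. This gives the following minimax rates.

| Source | Upper bound in [3] | Minimax regret |
|---|---|---|
| Fixed state | $\mathcal O(d^3\log^2T)$ | $\Theta(d^2\log(1+T/d^2))$ |
| At most $r$ populated levels | not covered | $\Theta(rd^2\log(1+T/(rd^2)))$ |
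| Arbitrary $H$ and $\psi$ | not covered | $\Theta(d^3\log(1+T/d^3))$ |

For a fixed state, the same protocol also improves the online infidelity to $\mathcal O(d^2\log(1+t/d^2)/t)$. A restarted version predicts a moving state with infidelity $\mathcal O(d^2\Lambda_t/t)$ in every round. That version satisfies both guarantees of [3] for every Hamiltonian.

Earlier work on changing states uses other assumptions or benchmarks. Chen et al. [4] predict the outcomes of externally chosen measurements, with bounds that grow with the path length or the number of changes. The tracking methods of [5, 6] concern slow drift, and [6] also finds a $d^2/t$ rate in a classical sensing model. Bandit PCA [7, 8] allows arbitrary sequences and admits small-loss bounds, but it observes exact expectation values and competes with one fixed vector. Our benchmark is the moving state itself, whose path length can be linear in $T$.

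**Protocol overview.** The learner keeps weights on candidate trajectories and averages their current predictions. When the predictions disagree strongly, it measures a uniformly random projector. Otherwise it perturbs the leading eigenvector of the average in a random tangent direction, by an amount equal to the spread of the predictions. The outcome gives each candidate a score, and the weights are updated exponentially.

The proof has three parts. A one-round inequality shows that each unit of logarithmic weight costs only $\mathcal O(d)$ regret. A prior with clustered frequencies puts mass $e^{-\mathcal O(d\Lambda_T)}$ near every trajectory (1). The lower bound integrates by parts on the unitary group and amortizes Fisher information over all later rounds.

Several of the tools are established ones. Exponential weighting with bandit feedback follows [9]. Cancelling even terms by symmetric tangent probes comes from [3], and our single-shot form is related to [10, 11]. The score for random projectors is linear inversion, as in [12]. Mixture supermartingales and log-determinant potentials are standard for linear bandits [13]. The lower bound builds on the van Trees method [14, 15] and on Fisher-trace bounds [16]; see [17, 18] for related arguments in other bandit models.

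**Organization.** Section 2 fixes the model. Section 3 defines the measurements and scores, and Section 4 analyzes the weights. Section 5 constructs the prior. Section 6 proves the lower bound. Section 7 states the algorithm and proves the main theorem. Section 8 lists open problems.

## 2. Evolving States: Preliminaries

### 2.1 Notation and conventions

We write $\mathbb H_d$ for the Hermitian matrices, with inner product $\langle A,B\rangle=\operatorname{Tr}(AB)$ and norm $\|\cdot\|_F$. Pure states are identified with rank-one projectors. Logarithms are natural, and all constants hidden in $\mathcal O,\Omega,\Theta$ are absolute. For a state $\rho$ and a pure state $f$, the infidelity is
$$\Delta(\rho,f):=1-\operatorname{Tr}(\rho f).$$

We use three standard facts.

- For $0<\varepsilon\le1$, the unit sphere of $\mathbb C^d$ is covered by at most $(3/\varepsilon)^{2d}$ balls of radius $\varepsilon$ centered on it.
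- A nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$ (Ville's inequality).
- A uniformly random pure state $A$ satisfies, for pure $f$,
$$\mathbb E[\operatorname{Tr}(A\rho)\operatorname{Tr}(Af)]=\frac{1+\operatorname{Tr}(\rho f)}{d(d+1)},\qquad \mathbb E[\operatorname{Tr}(Af)^j]=\frac{j!}{d(d+1)\cdots(d+j-1)}.\tag{3}$$

### 2.2 Problem setting and objective

In round $t$ the learner chooses $A_t$ using its past observations and fresh randomness. It observes $X_t\in\{0,1\}$ with conditional mean $\operatorname{Tr}(\rho_tA_t)$. Each round uses a new copy, so the measurement does not affect the trajectory (1). The case $H=0$ is the model of [3].

Sections 3 and 4 hold for a more general source. There $\rho_t$ may be mixed and may depend on the past, provided it is fixed before the learner draws its fresh randomness.

### 2.3 Geometry of pure states and trajectories

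For pure states, $\Delta(f,f')=\frac12\|f-f'\|_F^2$. It follows that, for pure $f,f'$ and any state $\rho$,
$$\text{each of }\ \Delta(\rho,f),\ \Delta(\rho,f'),\ \Delta(f,f')\ \text{ is at most twice the sum of the other two.}\tag{4}$$
For pure $\rho$ this is the squared triangle inequality, and the mixed case follows by linearity. Also, $1-|\langle\psi|\varphi\rangle|^2\le\|\psi-\varphi\|^2$ for unit vectors.

The tangent space at $\sigma=|\psi\rangle\langle\psi|$ consists of the matrices $|\psi\rangle\langle\chi|+|\chi\rangle\langle\psi|$ with $\chi\perp\psi$. Its orthogonal projector is
$$\mathcal P_\sigma(B)=\sigma B(\mathbb I-\sigma)+(\mathbb I-\sigma)B\sigma.$$

Definition (2) makes sense for any sequence of pure states, and $\Lambda_T$ is unchanged by a common unitary conjugation. Let $\gamma_1,\dots,\gamma_d$ be the eigenvalues of $G_T$, which sum to $T$. For nonnegative numbers, $\prod_j(1+x_j)\ge1+\sum_jx_j$ and $\min\{x,1\}\le\frac32\log(1+x)$. Hence
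$$\Lambda_T\ge\log(1+T/d^2),\qquad \sum_j\min\{\gamma_j,d^2\}\le\tfrac32d^2\Lambda_T.\tag{5}$$

## 3. Measurement Selection and Tangent-Space Scores

Fix one round and condition on the past. Let $\rho$ be the current state, and let $\pi$ be a probability distribution on pure states that represents the learner's predictions. Set
$$W:=\int f\,d\pi(f),\qquad a:=1-\lambda_{\max}(W),\qquad \eta:=10^{-5}/d.$$
We define a measurement $A$ and a score $g(f)$ for every pure state $f$.

**Global round ($a>1/200$).** Draw $A$ uniformly, observe $X$, and set
$$g(f):=d(d+1)X\operatorname{Tr}(Af).\tag{6}$$

**Local round ($a\le1/200$).** Let $c$ be a leading unit eigenvector of $W$, and let $Q=\mathbb I-|c\rangle\langle c|$. For any state $f$ put
$$y(f):=\operatorname{Tr}(Qf),\qquad v(f):=Qf|c\rangle.$$
Draw $u$ uniformly from the unit sphere of $c^\perp$. Let $A$ project onto $\sqrt{1-a}\,c+\sqrt a\,u$, observe $X$, and put $Z=1-X$. Call $f$ *near* if $y(f)\le48a$, and *far* otherwise. Set
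$$g(f):=\begin{cases}-y(f)-\dfrac{2(d-1)}{\sqrt{a(1-a)}}\,Z\operatorname{Re}\langle u|v(f)\rangle,& f\text{ near},\\[2mm] 2Z-y(f)/2,& f\text{ far}.\end{cases}\tag{7}$$
If $a=0$, the only near state is $|c\rangle\langle c|$, and its score is $0$. Far states get a separate score because the first expression would be too large for them when $a$ is small.

In a local round write $\ell:=y(\rho)$ and $b:=a+\ell$. Cauchy–Schwarz and the definition of $c$ give
$$\|v(f)\|^2\le y(f),\qquad \int y\,d\pi=a,\qquad \int v\,d\pi=QW|c\rangle=0.\tag{8}$$
By (4), $\Delta(\rho,A)\le2b$ for every $u$.

**Lemma 1.** In a local round, every pure state $f$ satisfies
$$\mathbb E[g(f)]\ge\frac\ell2-\Delta(\rho,f),\qquad |g(f)|\le14d,\qquad \mathbb E[g(f)^2]\le390\,db+\Delta(\rho,f).$$
Moreover, $\int\mathbb E[g]\,d\pi\le-a/4+b/8$.

*Proof.* Write $y=y(f)$ and $e=\Delta(\rho,f)$. Born's rule gives
$$\mathbb E[Z\mid u]=1-(1-a)(1-\ell)-a\langle u|\rho|u\rangle-2\sqrt{a(1-a)}\operatorname{Re}\langle u|v(\rho)\rangle.\tag{9}$$
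Therefore $q:=\mathbb E[Z]=a+\ell-a\ell d/(d-1)$, and $(1-2a)\ell\le q\le b$.

Only the last term of (9) is odd in $u$. For $v,v'\perp c$ we have
$$\mathbb E[\operatorname{Re}\langle u|v\rangle\operatorname{Re}\langle u|v'\rangle]=\frac{\operatorname{Re}\langle v|v'\rangle}{2(d-1)}.$$
Thus, for near $f$,
$$\mathbb E[g(f)]=2\operatorname{Re}\langle v(\rho)|v(f)\rangle-y.\tag{10}$$
Expanding $\operatorname{Tr}(\rho f)$ in blocks gives
$$1-e=(1-\ell)(1-y)+2\operatorname{Re}\langle v(\rho)|v(f)\rangle+\operatorname{Tr}(Q\rho Qf).$$
The last term is at most $\ell y$, and $y\le1/4$. Hence $\mathbb E[g(f)]\ge\ell-e-2\ell y\ge\ell/2-e$. For far $f$, (4) gives $y\le2\ell+2e$, so
$$\mathbb E[g(f)]=2q-y/2\ge(1-4a)\ell-e\ge\ell/2-e.$$

Next we bound the size of the score. For near $f$, (8) gives
$$|g(f)|\le1+2(d-1)\sqrt{48/(1-a)}\le14d.$$
Using $\mathbb E[Z\mid u]\le2b$, we also get
$$\mathbb E[g(f)^2]\le2y^2+\frac{8(d-1)by}{a(1-a)}\le24b+386(d-1)b\le390\,db.$$
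Both bounds are trivial if $a=0$. For far $f$ we have $|g(f)|\le2$ and $\mathbb E[g(f)^2]\le4q+y^2/4\le5b+e$.

Finally, the far states have mass at most $1/48$ by Markov's inequality. By (8),
$$\int_{\rm near}2\operatorname{Re}\langle v(\rho)|v(f)\rangle\,d\pi=-\int_{\rm far}2\operatorname{Re}\langle v(\rho)|v(f)\rangle\,d\pi\le\int_{\rm far}\Big(\frac y4+4\ell\Big)d\pi.$$
Together with (10), this yields
$$\int\mathbb E[g]\,d\pi\le-\int_{\rm near}y\,d\pi+\int_{\rm far}\Big(4\ell+2q-\frac y4\Big)d\pi\le-\frac a4+\frac{6b}{48}.\qquad\square$$

Put $\beta:=1$ in a global round and $\beta:=2b$ in a local round. This number is determined before $A$ is drawn, and $\Delta(\rho,A)\le\beta$ always holds.

**Proposition 2.** For every pure state $f$,
$$\mathbb E\int e^{\eta(g(f')-g(f))}\,d\pi(f')\le\exp\Big(2\eta\Delta(\rho,f)-\frac{\eta\beta}{400}\Big).$$

*Proof.* Write $\Delta_f=\Delta(\rho,f)$. In a local round, Lemma 1 and $\int\Delta(\rho,f')\,d\pi(f')\le2b$ give
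$$\mathbb E\int(g(f')-g(f))\,d\pi\le\Delta_f-\frac b8,\qquad \mathbb E\int(g(f')-g(f))^2\,d\pi\le1600\,db+2\Delta_f.$$
The exponent has absolute value at most $28\eta d\le1$, so $e^x\le1+x+x^2$ applies. The left side of the claim is therefore at most $1+\eta(2\Delta_f-b/10)$, which suffices.

In a global round, (3) gives $\mathbb E[g(f)]=1+\operatorname{Tr}(\rho f)$. Thus
$$\mathbb E\int(g(f')-g(f))\,d\pi=\operatorname{Tr}(\rho W)-\operatorname{Tr}(\rho f)\le\Delta_f-a.$$
Hölder's inequality, applied to each pure component of $\rho$, and (3) give
$$\mathbb E[g(f)^j]\le(d(d+1))^j\,\mathbb E[\operatorname{Tr}(Af)^{j+1}]\le d^{j-1}(j+1)!.$$
The scores are nonnegative, so $|g(f')-g(f)|^j\le g(f')^j+g(f)^j$. The terms of order at least two in the exponential series thus contribute at most
$$2\eta\sum_{j\ge2}(j+1)(\eta d)^{j-1}\le10^{-4}\eta.$$
Since $a>1/200$, the left side of the claim is at most $1+\eta(\Delta_f-1/400)$. $\square$

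## 4. Exponential Weights over Trajectories

Let $w$ be a probability measure on a set of candidates $\theta$. Before round $t$, each candidate supplies a pure state $f_t(\theta)$, measurably in $\theta$ and the past. Start from $w_1=w$. In round $t$, apply Section 3 with $\pi$ the law of $f_t(\theta)$ under $w_t$, obtain the score $g_t$, and update
$$dw_{t+1}(\theta)\propto e^{\eta g_t(f_t(\theta))}\,dw_t(\theta).\tag{11}$$
Only scalar scores are carried between rounds, so the tangent spaces of different rounds need not be related.

**Theorem 3.** For any source, with probability at least $1-\delta$, the following holds simultaneously for all $T\ge1$ and $L\ge0$:
$$\operatorname{Regret}(T)\le800L+\frac{400}{\eta}\Big(2\log\frac1{w(\mathcal B_{T,L})}+\log\frac1\delta\Big),$$
where $\mathcal B_{T,L}:=\{\theta:\sum_{t\le T}\Delta(\rho_t,f_t(\theta))\le L\}$.

*Proof.* Let $p_t=dw_t/dw$. By (11),
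$$\frac{p_t(\theta)}{p_{t+1}(\theta)}=\int e^{\eta(g_t(f_t(\theta'))-g_t(f_t(\theta)))}\,dw_t(\theta').$$
Proposition 2 and Tonelli's theorem show that
$$M_T:=\int\frac1{p_{T+1}(\theta)}\exp\Big(\eta\sum_{t\le T}\Big[\frac{\beta_t}{400}-2\Delta(\rho_t,f_t(\theta))\Big]\Big)dw(\theta)$$
is a nonnegative supermartingale with $M_0=1$. By Ville's inequality, with probability at least $1-\delta$ we have $M_T\le1/\delta$ for all $T$.

Since $\int p_{T+1}\,dw=1$, Cauchy–Schwarz gives $\int_{\mathcal B}p_{T+1}^{-1}\,dw\ge w(\mathcal B)^2$ for every measurable $\mathcal B$. Also $\sum_{t\le T}\beta_t\ge\operatorname{Regret}(T)$. Hence
$$\frac1\delta\ge M_T\ge w(\mathcal B_{T,L})^2\exp\Big(\frac{\eta\operatorname{Regret}(T)}{400}-2\eta L\Big).$$
Taking logarithms proves the claim. $\square$

## 5. A Prior on Hamiltonian Trajectories

A candidate is a triple $\theta=(V,x,\omega)$ consisting of a unitary $V$, a unit vector $x\in\mathbb C^d$, and frequencies $\omega\in(\mathbb R/2\pi\mathbb Z)^d$. Its prediction $f_t(\theta)$ is the projector onto $V\varphi_t$, where
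$$\varphi_t:=(x_je^{-i\omega_jt})_{j=1}^d.\tag{12}$$

Under the prior $w$, the three components are independent, $V$ is Haar distributed, and $x$ is uniform. The frequencies are generated as follows.

1. Draw an integer $n\ge1$ with probability $1/(n(n+1))$.
2. Draw a center $\mu_1$ uniformly on the circle. For each $j\ge2$, toss a fair coin to decide whether $\mu_j=\mu_{j-1}$ or $\mu_j$ is a fresh uniform point.
3. Set $\omega_j=\mu_j+\xi_j/n$, with independent $\xi_j$ uniform on $[-1,1]$.

The clustering lets nearby energy levels share the cost of being located. We first estimate the cost of the unknown basis.

**Lemma 4.** Let $\psi_1,\dots,\psi_T$ be unit vectors, and define $\Lambda_T$ by (2) from their projectors. For every unitary $V_*$, a Haar unitary $V$ satisfies
$$\Pr\Big(\sum_{t\le T}\|(V-V_*)\psi_t\|^2\le6d^2\Lambda_T\Big)\ge e^{-5d\Lambda_T}.$$

*Proof.* Let $(\gamma_j,e_j)$ be the eigenpairs of $G_T$. The sum equals $\sum_j\gamma_j\|(V-V_*)e_j\|^2$. For each $j$ with $\gamma_j>d^2$, partition the unit sphere into at most $(9\gamma_j/d^2)^d$ cells of diameter at most $2d/\sqrt{\gamma_j}$. Classify unitaries by the cells that contain the images of these $e_j$. The number $N$ of classes satisfies
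$$\log N\le d\sum_{\gamma_j>d^2}\log(9\gamma_j/d^2)\le5d\Lambda_T.$$
For two unitaries in the same class, the sum is at most $4\sum_j\min\{\gamma_j,d^2\}\le6d^2\Lambda_T$, by (5).

Two independent Haar unitaries lie in the same class with probability at least $1/N$. By invariance, the probability in the statement does not depend on $V_*$, so it is at least $1/N$. $\square$

**Proposition 5.** For every trajectory (1) and every $T\ge d^2$,
$$\log\frac1{w(\mathcal B_{T,\,60d^2\Lambda_T})}=\mathcal O(d\Lambda_T).$$

*Proof.* Write $\Lambda=\Lambda_T$ and $\varepsilon=d/\sqrt T\le1$. By (5),
$$\Lambda\ge\tfrac23,\qquad \log(T/d^2)=2\log(1/\varepsilon)\le\Lambda.\tag{13}$$
Diagonalizing $H$ expresses the true trajectory in the form (12), with parameters $(V_*,x^*,\omega^*)$ and vectors $\varphi_t^*$.

We first show that the relevant frequencies form few clusters. Let $\Phi$ be the $d\times T$ matrix with columns $\varphi_t^*$, and define the unit vectors $h_\alpha=T^{-1/2}(e^{i\alpha t})_{t=1}^T$. Then
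$$\Phi^\dagger\Phi=T\sum_j|x_j^*|^2\,|h_{\omega_j^*}\rangle\langle h_{\omega_j^*}|$$
has the same nonzero eigenvalues as $G_T$. Let $P$ be its spectral projector for the eigenvalues above $d^2$. By (5),
$$\operatorname{Tr}P\le\tfrac32\Lambda,\qquad \operatorname{Tr}\big((\mathbb I-P)\Phi^\dagger\Phi\big)\le\tfrac32d^2\Lambda.$$
Call $j$ *active* if $\|Ph_{\omega_j^*}\|^2\ge1/2$. The second inequality implies
$$T\sum_{j\text{ inactive}}|x_j^*|^2\le3d^2\Lambda.\tag{14}$$

Take a grid of $16T$ equally spaced points on the circle. Assign each active frequency to a nearest grid point $\alpha$, which is at distance at most $1/(5T)$. Then $\|h_\alpha-h_{\omega_j^*}\|\le1/5$, so $\|Ph_\alpha\|\ge1/2$. Summing over the whole grid gives $\sum_\alpha|h_\alpha\rangle\langle h_\alpha|=16\,\mathbb I$. The number $m$ of grid points used therefore satisfies
$$m\le\min\{d,\ 64\operatorname{Tr}P\}\le\min\{d,\ 96\Lambda\}.\tag{15}$$
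Reorder the eigenbasis so that the active indices come first, grouped by grid point.

Now consider the following conditions on a draw from the prior. Each probability bound is conditional on the preceding conditions.

| Condition | Probability at least |
|---|---|
| $n=T$ | $1/(2T^2)$ |
| Among active indices, fresh centers start exactly at the $m$ groups | $2^{-d}$ |
| Each of these centers is within $1/(4T)$ of its grid point | $(4\pi T)^{-m}$ |
| Each active $\omega_j$ is within $\varepsilon/(2T)$ of $\omega_j^*$ | $(\varepsilon/2)^d$ |
| $x$ is within $\varepsilon$ of $x^*$ | $(\varepsilon/3)^{2d}$ |
| $V$ satisfies the event of Lemma 4 for $(\varphi_t^*)$ and $V_*$ | $e^{-5d\Lambda}$ |

For the fourth line, note that $\omega_j^*$ is within $1/(2T)$ of its center. The required interval therefore lies inside the range of $\omega_j$.

The negative logarithm of each entry is $\mathcal O(d\Lambda)$, by (13) and (15). In particular, for the third entry,
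$$m\log(4\pi T)=m\log(T/d^2)+m\log(4\pi d^2)\le d\Lambda+96\Lambda\log(4\pi d^2).$$

Suppose all six conditions hold. We have
$$\|V\varphi_t-V_*\varphi_t^*\|\le\|x-x^*\|+\big\|\big(x_j^*(e^{-i\omega_jt}-e^{-i\omega_j^*t})\big)_j\big\|+\|(V-V_*)\varphi_t^*\|.$$
Squaring, summing over $t\le T$, and using (14) gives
$$\sum_{t\le T}\Delta(\rho_t,f_t(\theta))\le3\Big(d^2+\Big(\frac{d^2}4+12d^2\Lambda\Big)+6d^2\Lambda\Big)\le60d^2\Lambda.\qquad\square$$

## 6. A Lower Bound for Every Trajectory

Fix any sequence of pure states $\sigma_t=|\psi_t\rangle\langle\psi_t|$, known to the learner. The source emits $\rho_t=V\sigma_tV^\dagger$, where $V$ is Haar distributed and unknown.

Unitarity couples the images of different vectors. A learner can thus use many earlier rounds to prepare for one particular later round. We will show that it cannot do so for all later rounds at once.

### 6.1 Design superoperator and eigenvalue control

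Put $\Gamma_t:=d^2\mathbb I+\sum_{\tau\le t}\sigma_\tau$ for $t\ge0$. Let $\lambda_t>0$ solve
$$\lambda_t\operatorname{Tr}\big[(\lambda_t\mathbb I+\Gamma_t)^{-1}\big]=3d/4.\tag{16}$$
The solution exists and is unique, because the left side increases strictly from $0$ to $d$. Define
$$K_t:=\lambda_t\mathbb I+\Gamma_t,\qquad s_t:=\langle\psi_t|K_t^{-1}|\psi_t\rangle.$$
The design superoperator on $\mathbb H_d$ is $\mathcal K_t(B):=K_tB+BK_t$, and we write $\mathcal N_t:=\mathcal K_t^{-1}$. In an eigenbasis of $K_t$ with eigenvalues $k_j$, the map $\mathcal N_t$ multiplies the entry $(i,j)$ by $\nu_{ij}:=1/(k_i+k_j)$.

**Lemma 6.** We have $\sum_{t\le T}s_t\ge\Lambda_T/5$. Moreover, every $B$ tangent at $\sigma_\tau$ satisfies
$$\sum_{t>\tau}\|\mathcal P_{\sigma_t}\mathcal N_t(B)\|_F^2\le2s_\tau\|B\|_F^2.$$

*Proof.* Since $d\ge2$, we have $\Gamma_{t-1}\preceq\Gamma_t\preceq\frac54\Gamma_{t-1}$. The left side of (16) decreases in $\Gamma_t$ and is invariant under joint scaling of $\lambda_t$ and $\Gamma_t$. Hence $\lambda_{t-1}\le\lambda_t\le\frac54\lambda_{t-1}$, and
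$$K_{t-1}+\sigma_t\preceq K_t\preceq\tfrac54K_{t-1}.\tag{17}$$

Consider the potential
$$\Psi_t:=\min_{\lambda>0}\Big[\log\det(\lambda\mathbb I+\Gamma_t)-\frac{3d}4\log\lambda\Big].$$
By (16), the minimizer is $\lambda_t$. Evaluating at $\lambda_{t-1}$ and using (17), we get
$$\Psi_t-\Psi_{t-1}\le\log\big(1+\langle\psi_t|K_{t-1}^{-1}|\psi_t\rangle\big)\le\tfrac54s_t.$$
The weighted AM–GM inequality gives $\lambda+z\ge(4\lambda/3)^{3/4}(4z)^{1/4}$, with equality at $\lambda=3z$. Apply it to the eigenvalues $z$ of $\Gamma_T$, and note that equality is attained for $\Gamma_0=d^2\mathbb I$. This gives $\Psi_T-\Psi_0\ge\Lambda_T/4$ and proves the first claim.

For the second, let $\mathcal D=\mathcal K_t-\mathcal K_{t-1}$. By (17), every $B\in\mathbb H_d$ satisfies
$$\langle B,\mathcal D(B)\rangle\ge2\|B\psi_t\|^2\ge\|\mathcal P_{\sigma_t}(B)\|_F^2.$$
Consequently,
$$\mathcal N_{t-1}-\mathcal N_t=\mathcal N_t\mathcal D\mathcal N_t+\mathcal N_t\mathcal D\mathcal N_{t-1}\mathcal D\mathcal N_t\succeq\mathcal N_t\mathcal P_{\sigma_t}\mathcal N_t.$$
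By telescoping, the sum in the statement is at most $\langle B,\mathcal N_\tau(B)\rangle$. Write $B=|\psi\rangle\langle\chi|+|\chi\rangle\langle\psi|$ with $\psi=\psi_\tau$ and $\chi\perp\psi$. In the eigenbasis of $K_\tau$,
$$\langle B,\mathcal N_\tau(B)\rangle=\sum_{i,j}\frac{|B_{ij}|^2}{k_i+k_j}\le4\sum_{i,j}\frac{|\langle i|\psi\rangle|^2|\langle j|\chi\rangle|^2}{k_i}=4s_\tau\|\chi\|^2=2s_\tau\|B\|_F^2.\qquad\square$$

### 6.2 Integration by parts on the unitary group

For a smooth real function $F$ on the unitary group and $B\in\mathbb H_d$, let
$$\partial_BF(V):=\frac{d}{d\epsilon}F(Ve^{i\epsilon B})\Big|_{\epsilon=0}.$$
Define $\nabla F\in\mathbb H_d$ by $\langle B,\nabla F\rangle=\partial_BF$. Let $(B_\alpha)$ be an orthonormal eigenbasis of $\mathcal N_t$ with eigenvalues $\nu_\alpha$, and put $\mathcal L_t:=\sum_\alpha\nu_\alpha\partial_{B_\alpha}^2$. Haar invariance gives $\int\partial_BF\,dV=0$. Hence, for smooth $p$ and $F$,
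$$-\int p\,\mathcal L_tF\,dV=\int\langle\nabla p,\mathcal N_t(\nabla F)\rangle\,dV.\tag{18}$$

**Lemma 7.** Let $A$ be a rank-one projector and $F(V)=\operatorname{Tr}(AV\sigma_tV^\dagger)$. Then $\nabla F$ is tangent at $\sigma_t$, and
$$\|\nabla F\|_F^2=2F(1-F),\qquad -\mathcal L_tF\ge\frac d4s_t-2\sqrt{s_t(1-F)}.$$

*Proof.* Write $\psi=\psi_t$, $\sigma=\sigma_t$ and $A'=V^\dagger AV$. Then
$$\nabla F=i[\sigma,A']=|\psi\rangle\langle\chi|+|\chi\rangle\langle\psi|,\qquad \chi:=-i(A'-F\,\mathbb I)\psi.$$
Here $\chi\perp\psi$ and $\|\chi\|^2=F(1-F)$, which proves the claims about the gradient.

Next, $\partial_B^2F=-\operatorname{Tr}[A'(B^2\sigma+\sigma B^2-2B\sigma B)]$. Work in an eigenbasis of $K_t$, and take $(B_\alpha)$ to be the standard orthonormal basis of Hermitian matrices. For any matrix $M$,
$$\sum_\alpha\nu_\alpha B_\alpha MB_\alpha=\sum_{i,j}\nu_{ij}M_{jj}|i\rangle\langle i|.$$
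Let $D$ be diagonal with entries $D_{jj}=\sum_i\nu_{ij}$. We obtain
$$-\tfrac12\mathcal L_tF=\sum_{i,j}\nu_{ij}\sigma_{jj}(1-A'_{ii})-\operatorname{Re}\langle\psi|(\mathbb I-A')D|\psi\rangle.\tag{19}$$

Every $k_i$ is at least $\lambda_t$, so $\nu_{ij}\ge\lambda_t/(2k_ik_j)$. By (16) and $\operatorname{Tr}A'=1$, the first term of (19) is at least
$$\frac{s_t}2\sum_i\frac{\lambda_t}{k_i}(1-A'_{ii})\ge\frac{s_t}2\Big(\frac{3d}4-1\Big)\ge\frac{ds_t}8.$$
Also $D_{jj}\le d/k_j$ and $k_j\ge d^2$, so $\|D\psi\|^2\le s_t$. Since $\|(\mathbb I-A')\psi\|^2=1-F$, the second term of (19) has absolute value at most $\sqrt{s_t(1-F)}$. $\square$

**Theorem 8.** For every sequence $(\sigma_t)$, every protocol and every $T$,
$$\mathbb E[\operatorname{Regret}(T)]\ge\frac{d^2\Lambda_T}{2000},$$
where the expectation includes the Haar unitary $V$.

*Proof.* By conditioning on the protocol's random seed, we may assume that $A_t$ is a function of the earlier outcomes. For each fixed outcome sequence, put $F_t(V)=\operatorname{Tr}(A_tV\sigma_tV^\dagger)$. There are finitely many such functions, and for almost every $V$ they all lie in $(0,1)$.

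The likelihood of the first $t-1$ outcomes is the smooth function $p=\prod_{\tau<t}F_\tau^{X_\tau}(1-F_\tau)^{1-X_\tau}$. Almost everywhere,
$$\nabla p=p\sum_{\tau<t}\zeta_\tau,\qquad \zeta_\tau:=\frac{X_\tau-F_\tau}{F_\tau(1-F_\tau)}\nabla F_\tau.$$
Given $V$, the $\zeta_\tau$ are martingale differences. By Lemma 7, $\zeta_\tau$ is tangent at $\sigma_\tau$ and $\mathbb E\|\zeta_\tau\|_F^2=2$.

Apply (18) and sum over the outcome sequences. Since $\nabla F_t$ is tangent at $\sigma_t$,
$$-\mathbb E[\mathcal L_tF_t]=\mathbb E\langle Y_t,\nabla F_t\rangle,\qquad Y_t:=\sum_{\tau<t}\mathcal P_{\sigma_t}\mathcal N_t(\zeta_\tau).\tag{20}$$
Write $S=\sum_{t\le T}s_t$ and $R=\sum_{t\le T}\mathbb E[1-F_t]$, so that $R$ is the expected regret. The superoperators in (20) are deterministic. Martingale orthogonality and Lemma 6 therefore give
$$\sum_{t\le T}\mathbb E\|Y_t\|_F^2=\sum_{\tau<t\le T}\mathbb E\|\mathcal P_{\sigma_t}\mathcal N_t(\zeta_\tau)\|_F^2\le4S.$$
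Lemma 7 gives $\sum_{t\le T}\mathbb E\|\nabla F_t\|_F^2\le2R$.

Now sum (20) over $t$. Bound the left side by Lemma 7, and use Cauchy–Schwarz on both sides:
$$\frac d4S-2\sqrt{SR}\le\sqrt{8SR}.$$
Since $2+\sqrt8<5$, this gives $R\ge d^2S/400$. Finally, $S\ge\Lambda_T/5$ by Lemma 6. $\square$

## 7. Algorithm for Evolving Qudits

We can now assemble the protocol.

> **Algorithm 1: PSMAQB under an unknown Hamiltonian**
>
> **Require:** the dimension $d$.
>
> Let $w_1$ be the prior of Section 5, and set $\eta=10^{-5}/d$. For $t=1,2,\dots$:
>
> 1. Compute $W_t=\int f_t(\theta)\,dw_t(\theta)$ and $a_t=1-\lambda_{\max}(W_t)$.
> 2. If $a_t>1/200$, perform a global round with score (6). Otherwise, perform a local round with score (7).
> 3. Update the weights by (11).

The *restarted version* resets its weights and its internal clock at the beginning of round $t$, independently with probability $1/t$.

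### 7.1 Regret analysis

**Theorem 9.** There is an absolute constant $\kappa$ such that the following holds for every $d\ge2$, every Hamiltonian $H$ and every initial pure state $\psi$.

1. For every $T$, Algorithm 1 satisfies
$$\frac{d^2\Lambda_T}{2000}\le\mathbb E[\operatorname{Regret}(T)]\le\kappa d^2\Lambda_T.$$
With probability at least $1-\delta$, simultaneously for all $T$,
$$\operatorname{Regret}(T)\le\kappa\big(d^2\Lambda_T+d\log(1/\delta)\big).$$
2. For every protocol and every $T$, there is a unitary $V$ such that the expected regret on $(VHV^\dagger,V\psi)$ is at least $d^2\Lambda_T/2000$.
3. In every round $t$, the restarted version satisfies
$$\mathbb E[\Delta(\rho_t,A_t)]\le\kappa d^2\Lambda_t/t.$$
Its expected regret is at most $\kappa d^2\Lambda_T(1+\log T)$.
4. Suppose $\rho_t=\rho$ is constant. Let $\widehat\rho_t$ be chosen uniformly among the first $t$ projectors of Algorithm 1. Then
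$$\mathbb E[\Delta(\rho,\widehat\rho_t)]\le\kappa d^2\log(1+t/d^2)/t.$$

*Proof.* If $T<d^2$, then (5) gives $\operatorname{Regret}(T)\le T\le\frac32d^2\Lambda_T$. If $T\ge d^2$, apply Theorem 3 with $L=60d^2\Lambda_T$ and use Proposition 5. This proves the high-probability bound. Integrating the tail adds $\mathcal O(d)$, which is $\mathcal O(d^2\Lambda_T)$ by (13). The upper bound in expectation follows.

Part 2 is Theorem 8 applied to the trajectory (1).

Algorithm 1 has no preferred basis. Its prior is invariant under $V\mapsto V_0V$, and its measurements and scores are covariant under conjugation by $V_0$. Here we use that the leading eigenvalue of $W_t$ is simple in a local round. Consequently, $\epsilon_t:=\mathbb E[\Delta(\rho_t,A_t)]$ is unchanged when the whole trajectory is conjugated by a fixed unitary. The Haar average in Theorem 8 thus equals the expected regret of Algorithm 1 on the original instance. This completes part 1.

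For part 3, the last restart up to round $t$ occurs in round $\tau$ with probability
$$\frac1\tau\prod_{j=\tau+1}^t\Big(1-\frac1j\Big)=\frac1t.$$
The run started in round $\tau$ sees the original trajectory conjugated by $e^{-iH(\tau-1)}$. Its expected loss in round $t$ is therefore $\epsilon_{t-\tau+1}$. Averaging over $\tau$ gives $t^{-1}\sum_{j\le t}\epsilon_j\le\kappa d^2\Lambda_t/t$. Summing over $t$ and using $\Lambda_t\le\Lambda_T$ gives the regret bound.

In part 4, the expected infidelity is again $t^{-1}\sum_{j\le t}\epsilon_j$, and $\Lambda_t=\log(1+t/d^2)$. $\square$

**Corollary 10.** Let $1\le r\le d$. Over all instances in which $\psi$ has nonzero components in at most $r$ eigenspaces of $H$, the minimax expected regret is
$$\Theta\Big(rd^2\log\Big(1+\frac{T}{rd^2}\Big)\Big).$$
Algorithm 1 attains it without knowing $r$ or $T$.

*Proof.* Let $p_1,p_2,\dots$ be the nonzero populations of the eigenspaces. The normalized components of $\psi$ are orthonormal, and their span contains the trajectory. In this basis $G_T$ has diagonal entries $Tp_k$. Hadamard's inequality and concavity give
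$$\Lambda_T\le\sum_k\log(1+Tp_k/d^2)\le r\log\big(1+T/(rd^2)\big).$$

For the lower bound, let $e^{-iH}$ cyclically permute $r$ orthonormal vectors, one of which is $\psi$. If $T\ge r$, then $G_T$ has $r$ eigenvalues of size at least $T/(2r)$. If $T<r$, then $\Lambda_T=T\log(1+d^{-2})\ge T/(2d^2)$. In both cases $\Lambda_T\ge\frac r2\log(1+T/(rd^2))$. The class is invariant under changes of basis, so part 2 of Theorem 9 applies. $\square$

### 7.2 Further consequences

**Imperfect sources.** Suppose the source emits arbitrary states $\widetilde\rho_t$, possibly mixed or chosen adaptively. For any trajectory (1), inequality (4) gives
$$\Delta(\widetilde\rho_t,f_t(\theta))\le2\Delta(\widetilde\rho_t,\rho_t)+2\Delta(\rho_t,f_t(\theta)).$$
Theorem 3 and Proposition 5 then show that, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\sum_{t\le T}\Delta(\widetilde\rho_t,A_t)=\mathcal O\Big(d^2\Lambda_T+\sum_{t\le T}\Delta(\widetilde\rho_t,\rho_t)+d\log\frac1\delta\Big).$$
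This holds simultaneously for all $T$, $H$ and $\psi$.

**An unknown gate.** Suppose $\rho_t=V_*\sigma_tV_*^\dagger$, where $V_*$ is unknown and a fixed sequence of pure inputs $\sigma_t$ is announced one round at a time. Use Theorem 3 with the Haar prior and $f_t(V)=V\sigma_tV^\dagger$. As in the proof of Theorem 9, Lemma 4 then gives expected regret $\mathcal O(d^2\Lambda_T)$. By Theorem 8, this is optimal for every input sequence.

## 8. Discussion and open problems

Logarithmic regret does not require a stationary source. It holds under every time-independent Hamiltonian, and its optimal value is determined, up to constants, by the spectrum of the time-averaged state. Knowing the energies and their populations in advance can save at most a constant factor. For a fixed state, the result answers the dimensional question of [3]: with rank-one two-outcome measurements the correct factor is $d^2$.

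Three questions remain. The first is computational. Algorithm 1 integrates over a parameter space of dimension $\mathcal O(d^2)$, and, in contrast to [3], we do not provide an efficient implementation. Our numerical constants are also far from optimized.

The second concerns guarantees in each round. For a moving state we obtain them by restarting, which adds a logarithm to the regret bound. We do not know whether one protocol can have both regret $\mathcal O(d^2\Lambda_T)$ and infidelity $\mathcal O(d^2\Lambda_t/t)$ in every round.

The third concerns open systems. The bound of Section 7.2 charges a constant multiple of the total deviation from a pure trajectory. Under an unknown dissipative evolution, it would be more informative to determine the optimal regret against the leading eigenvector of the current state.
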